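# Post Nonlinear Independent Subspace Analysis without Locally Constant Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known separability theorem for Post Nonlinear Independent Subspace Analysis (PNL-ISA) requires analytic nonlinearities, subspaces of equal dimension, and densities that are constant on some open set. We remove the last two requirements. Suppose that the mixing is square and invertible, and that every channel mixes at least two subspaces, both in the true and in the estimated model. We prove that the residual nonlinearities are affine if they are analytic bijections of the real line and the source density is continuous. For smooth, everywhere positive densities, the same holds for all $C^1$ diffeomorphisms of the line. Irreducible components with finite covariance, at most one of them Gaussian, are then recovered up to the ambiguities of linear ISA and a translation.

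## 1 Introduction

Independent Component Analysis (ICA) recovers independent scalar sources from their linear mixtures [2]. In its post nonlinear version (PNL-ICA), each sensor also applies an unknown invertible distortion [3]. In Independent Subspace Analysis (ISA), the sources are vectors whose own coordinates may depend on each other [4]. Szabó, Póczos, Szirtes and Lőrincz [1] combined these extensions into PNL-ISA.

For scalar sources, separability has been studied under smoothness conditions on the densities [3, 7], for locally constant densities [5], and for bounded sources [6]. The triangular two-variable model has exceptional solutions, which are listed in [8]. Dependent sources are allowed in [9], but that result needs more channels than source coordinates. To our knowledge, Theorem 1 of [1] remains the strongest result for the square model with multidimensional sources. It assumes that the densities of the sources and of their estimates are each constant and nonzero on an open set. This excludes every real analytic density, for instance Gaussian mixtures and Student distributions.

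In this paper we prove separability for analytic bijective nonlinearities and every continuous source density. The subspace dimensions are arbitrary, and the mixing condition is weaker than in [1]. For smooth positive densities we also replace analyticity by $C^1$ invertibility. The main step is a classification of the nonlinearities that are locally compatible with two decompositions into independent subspaces. The exceptional ones are then excluded by global arguments.

Section 2 defines the model. Section 3 states and proves the theorem. Section 4 gives its consequence for estimation, Section 5 contains examples, and Section 6 concludes.

## 2 The PNL-ISA Model

The observation is $\mathbf x=\mathbf f(\mathbf A\mathbf s)$. Here $\mathbf s=[\mathbf s_1;\dots;\mathbf s_M]\in\mathbb R^D$ has independent components of arbitrary dimensions, $\mathbf A\in Gl(D)$, and $\mathbf f$ is invertible and acts coordinatewise. A separating system has the form $\mathbf W\mathbf g(\mathbf x)$, with $\mathbf W\in Gl(D)$ and $\mathbf g$ coordinatewise. With $\mathbf h=\mathbf g\circ\mathbf f=(h_1,\dots,h_D)$, its output is

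$$\mathbf e=[\mathbf e_1;\dots;\mathbf e_N]=\mathbf W\mathbf h(\mathbf A\mathbf s).\tag{1}$$

The number and the dimensions of the $\mathbf e_n$ need not match those of the $\mathbf s_m$. Split the columns of $\mathbf A$ into blocks according to the $\mathbf s_m$, and those of $\mathbf W^{-1}$ according to the $\mathbf e_n$. Our mixing condition is:

**(M)** Every row of $\mathbf A$, and every row of $\mathbf W^{-1}$, has nonzero entries in at least two blocks.

In [1] all blocks have size $d\times d$, and each block row of $\mathbf A$ and of $\mathbf W$ contains two invertible blocks. This implies (M). For $\mathbf A$ the implication is immediate. If row $i$ of $\mathbf W^{-1}$ were supported in block $n$, a nonzero combination of the rows in block row $n$ of $\mathbf W$ would be the $i$th unit vector. That is impossible when this block row contains two invertible blocks.

A random vector is *irreducible* if no invertible linear map splits it into two independent subvectors.

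## 3 Ambiguities of PNL-ISA

The ambiguities of linear ISA were determined by Gutch and Theis [10]. For a vector with finite nonsingular covariance, the decomposition into independent irreducible components is unique up to their order, invertible linear maps within components, and an invertible linear map of the joint Gaussian part. We show that, under either of two regularity conditions, the nonlinearities add only translations.

**Theorem 1 (PNL-ISA Ambiguities).** *Let (M) hold, and let $\mathbf e_1,\dots,\mathbf e_N$ in (1) be independent. Assume one of the following:*

*(a) $\mathbf s$ has a continuous density, and each $h_j$ is a real analytic bijection of $\mathbb R$;*

*(b) $\mathbf s$ has an everywhere positive $C^\infty$ density, and each $h_j$ is a $C^1$ diffeomorphism of $\mathbb R$.*

*Then:*

*(i) $\mathbf h(\mathbf z)=\mathbf L\mathbf z+\mathbf c$, where $\mathbf L\in Gl(D)$ is diagonal and $\mathbf c\in\mathbb R^D$.*

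*(ii) Suppose also that $\mathbf s$ has finite covariance, that all $\mathbf s_m$ and $\mathbf e_n$ are irreducible, and that at most one $\mathbf s_m$ is Gaussian. Then $N=M$ and, after reordering, each $\mathbf e_m$ is an invertible affine image of $\mathbf s_m$.*

Case (a) contains part (i) of Theorem 1 in [1]. It allows the density to have any zero set. Part (i) needs no condition on moments, on Gaussian components, or on the density of $\mathbf e$. Irreducibility is not stated in [1], but (ii) needs it even in the linear case, because four independent scalar sources can be paired in different ways.

### 3.1 The Local Equations

After changing signs of columns of $\mathbf W$, we may assume that all $h_j$ are increasing. Let $p$ and $q$ be the densities of $z=\mathbf A\mathbf s$ and $\mathbf h(z)$. Put $a_j=1/h_j'$ and $\partial_j=\partial/\partial z_j$. Define spaces of vector fields, with $u,v\in\mathbb R^D$, by

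$$\mathcal X_m=\Big\{\sum_j u_j\partial_j:(\mathbf A^{-1}u)_m=0\Big\},\qquad \mathcal Y_n=\Big\{\sum_j v_ja_j(z_j)\partial_j:(\mathbf Wv)_n=0\Big\}.$$

Here the subscripts $m,n$ select blocks. Invertibility and (M) give, respectively, the following two facts.

**(F1)** The vectors $u$ belonging to two different $\mathcal X_m$ together span $\mathbb R^D$. The same holds for the vectors $v$ of two different $\mathcal Y_n$.

**(F2)** Each $\mathcal X_m$ contains a field with all $u_j\ne0$, and each $\mathcal Y_n$ contains one with all $v_j\neq0$.

A *local solution* on an open box $U\subset\mathbb R^D$ consists of nowhere vanishing analytic functions $a_j(z_j)$ and continuous functions $\varphi_m,\psi_n,\theta_j(z_j)$ that satisfy, as distributions,

$$\mathcal X_m\varphi_m=0,\qquad \mathcal Y_n\psi_n=0,\qquad \sum_m\varphi_m-\sum_n\psi_n=\sum_j\theta_j,\qquad a_j\theta_j'=-a_j'.\tag{2}$$

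Complex values are allowed. We write $\ell=\sum_m\varphi_m$ and let $h_j$ be a primitive of $1/a_j$.

In case (a), call a point *regular* if $p>0$ and all $h_j'>0$ there. Near a regular point, $q(\mathbf h(z))=p(z)\prod_j a_j(z_j)$ is positive and continuous. By independence, the logarithms of $p$ and $q$ split there into continuous functions of single components. To see this, note that a density $\pi$ with $M$ independent blocks satisfies $\pi(x)\pi(x^0)^{M-1}=\prod_m\pi(x^m)$, where $x^m$ is $x^0$ with its $m$th block taken from $x$. This holds for almost all $(x,x^0)$, and hence for all $x,x^0$ in a box on which $\pi$ is continuous. We thus get a local solution with $\ell=\log p$ and $\theta_j=\log h_j'$.

System (2) has a symmetry. Passing to the coordinates $y_j=h_j(z_j)$ exchanges the $\varphi_m$ with the $\psi_n$, and replaces $a_j$ by $\tilde a_j=1/(a_j\circ h_j^{-1})$. Put

$$r_j=a_j'a_j'''-(a_j'')^2.$$

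Direct differentiation shows that the corresponding function for $\tilde a_j$ is $r_j\circ h_j^{-1}$.

### 3.2 Analytic Continuation

Let $\mathfrak g_{mn}$ be the Lie algebra generated by $\mathcal X_m$ and $\mathcal Y_n$. Given a local solution on $U$, call $\Omega=\Omega_1\times B\supset U$ *admissible* if:

- $B\subset\mathbb C^{D-1}$ is a polydisc on which $a_2,\dots,a_D$ are holomorphic and nonzero;
- $\Omega_1$ is a simply connected Riemann surface, spread without ramification over the $z_1$-plane, on which $a_1$ is holomorphic. Zeros of $a_1$ are allowed.

The next lemma is analogous to the continuation property of abelian functional equations [11]. We use the following standard facts on the sheaf $\mathcal D$ of holomorphic differential operators and on characteristic varieties $\mathrm{Ch}\subset T^*\Omega$ [12]. Finitely presented $\mathcal D$-modules are coherent, and so are their finitely generated submodules. For coherent modules:

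**(D1)** $\mathrm{Ch}(\mathcal M)=\mathrm{Ch}(\mathcal M')\cup\mathrm{Ch}(\mathcal M/\mathcal M')$ if $\mathcal M'\subset\mathcal M$.

**(D2)** If $P\sigma=0$, the principal symbol of $P$ vanishes on $\mathrm{Ch}(\mathcal D\sigma)$.

**(D3)** If $\mathrm{Ch}(\mathcal M)$ lies in the zero section and $\Omega$ is simply connected, then $\mathcal M\cong\mathcal O^k$ as a $\mathcal D$-module for some $k$, where $\mathcal O$ is the sheaf of holomorphic functions.

**Lemma 1.** *Let $\Omega$ be admissible. Let $\eta$ be a vector field that, for every pair $(m,n)$, is a combination of elements of $\mathfrak g_{mn}$ with coefficients holomorphic on $\Omega$. Then the distribution $\eta\ell$ is the restriction to $U$ of a holomorphic function on $\Omega$.*

*Proof.* Let $\mathcal M$ be the $\mathcal D$-module on $\Omega$ generated by symbols $\varphi_m,\psi_n,\theta_j$. Its relations are the first three groups of equations in (2), together with $\partial_k\theta_j=0$ for $k\ne j$.

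Fix $z\in\Omega$ and a complex covector $\zeta\ne0$. Call a section $\sigma$ *negligible* if $(z,\zeta)\notin\mathrm{Ch}(\mathcal D\sigma)$. By (D1), negligible sections are closed under sums and under differential operators. We claim that $\eta\ell$ is negligible.

If $\zeta$ annihilates no $\mathcal X_m$, then all $\varphi_m$ are negligible by (D2), and the claim follows. Otherwise, by (F1), $\zeta$ annihilates exactly one $\mathcal X_m$. By (F2) it then has at least two nonzero coordinates. Hence every $\theta_j$ is negligible. Also $(a_j\zeta_j)_j\ne0$, so $\zeta$ annihilates at most one $\mathcal Y_n$.

It follows that $\ell-\varphi_m$ and $\ell-\psi_n$ are negligible for some pair $(m,n)$. The fields $\xi$ for which $\xi\ell$ is negligible therefore include $\mathcal X_m$ and $\mathcal Y_n$. They are closed under brackets and holomorphic linear combinations, so they include $\eta$. This proves the claim.

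By (D3), $\eta\ell=\sum_i c_i\sigma_i$ in $\mathcal M$, where the $c_i$ are holomorphic on $\Omega$ and the sections $\sigma_i$ are killed by every $\partial_j$. Substituting the local solution for the generators gives a $\mathcal D$-linear map from $\mathcal M|_U$ to distributions on $U$. It sends each $\sigma_i$ to a constant, because $U$ is connected. $\square$

The last paragraph does not depend on the holomorphic coordinates used near $U$. The lemma therefore also applies in the coordinates $y_j$, even when the $h_j$ are complex valued.

The next lemma rests on a known identity for vector fields on the line (see [13]).

**Lemma 2.** *Let $X=\sum u_j\partial_j\in\mathcal X_m$ and $Y=\sum v_ja_j\partial_j\in\mathcal Y_n$. Put $\rho_j=(u_jv_j)^2r_j(z_j)$. Then the map $\sum\xi_j\partial_j\mapsto\sum\rho_j\xi_j\partial_j$ preserves $\mathfrak g_{mn}$.*

*Proof.* For the bracket $[f,g]=fg'-f'g$ we have

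$$\sum_{\pi\in S_3}\operatorname{sgn}(\pi)\,[f_{\pi1},[f_{\pi2},[f_{\pi3},g]]]=-2\,\mathrm{Wr}(f_1,f_2,f_3)\,g,$$

where $\mathrm{Wr}$ is the Wronskian. Indeed, each term contains three derivatives in total, and alternation forces the $f_i$ to carry $0$, $1$ and $2$ of them. The constant is found from $(f_1,f_2,f_3,g)=(1,t,t^2,1)$.

Brackets in $\mathfrak g_{mn}$ are computed in each coordinate separately. Apply the identity to $X,Y,[X,Y]$, whose Wronskian in coordinate $j$ is $\rho_j$. $\square$

### 3.3 Classification of Local Solutions

We study the first channel; the others are treated in the same way. Write $t=z_1$ and $w=(z_2,\dots,z_D)$, and drop the index from $a_1,\tilde a_1,r_1,h_1,y_1$.

By (M), choose columns from two different blocks of $\mathbf A$ with nonzero first entries, and do the same for $\mathbf W^{-1}$. After rescaling, they give fields

$$X_k=\partial_t+c_k\cdot\nabla_w,\qquad Y_k=a(t)\partial_t+\xi_k\qquad(k=1,2).$$

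The $c_k$ are constant vectors, and the $\xi_k$ are commuting fields in $w$ alone. Each $\varphi_m$ is killed by one of the $X_k$, and each $\psi_n$ by one of the $Y_k$. Hence $F=\partial_t\ell$ and $G=\partial_y\sum_n\psi_n$ satisfy

$$G=aF+a',\qquad X_1X_2F=0,\qquad Y_1Y_2G=0.\tag{3}$$

**Proposition 1.** *For a local solution, one of the following holds near each point of $U$.*

*(I) $r$ is constant. Equivalently, $a'''=\kappa a'$ for some constant $\kappa$.*

*(II) $a^2$ is a polynomial in $t$, or $\tilde a^2$ is a polynomial in $y$, of degree between $3$ and $6$.*

*(III) $\ell=Q(t)+\ell_0(w)$ and $h'=\exp(Q-\tilde Q\circ h)$, where $Q,\tilde Q$ are polynomials of degree at most $2$.*

*Proof.* The equivalence in (I) follows from $r'=a'a''''-a''a'''$. Assume that $r$ is not constant, and shrink $U$ so that it lies in an admissible polydisc.

**Step 1: $F$ is meromorphic.** For each $(m,n)$ choose $X,Y$ as in (F2). By Lemma 2, $\sum_j\rho_j^ku_j\partial_j\in\mathfrak g_{mn}$ for all $k\ge0$. Combine these fields using the coefficients of the polynomial $\prod_{j\ge2}(\lambda-\rho_j(z_j))$ in $\lambda$. The result is

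$$u_1\prod_{j\ge2}\big(\rho_1(t)-\rho_j(z_j)\big)\,\partial_t .$$

Let $b(t,w)$ be the product of these coefficients of $\partial_t$ over all $(m,n)$. Since $r$ is not constant, $b(\cdot,w)\not\equiv0$ for every $w$. Lemma 1 applies to $\eta=b\,\partial_t$. Thus, off the zeros of $b$, $F$ coincides with a function that is meromorphic on every admissible $\Omega$. We call this function $F$ too.

If $F$ does not depend on $w$, then (3) shows that $F$ is affine in $t$ and $G$ is affine in $y$. Since $\ell$ is continuous and the zeros of $b(\cdot,w)$ are isolated, (III) follows.

From now on, suppose that $F$ depends on $w$. Statement (II) persists under analytic continuation, so we may move the base point $(t_0,w_0)$ and shrink $U$. We arrange that $F$ is holomorphic near $\{t_0\}\times B$, where $B=\{|w-w_0|<\delta\}$ in the maximum norm. Let $B'$ be the concentric polydisc of radius $\delta/2$.

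We will use the following observation. If a function killed by $X_1X_2$ has a pole along a smooth hypersurface $\chi=0$, its most singular term gives

$$(X_1\chi)(X_2\chi)=0\quad\text{on }\chi=0.\tag{4}$$

The same holds for $Y_1Y_2$. In particular, $F$ never has a pole along a hypersurface $t=\text{const}$.

**Step 2: the singularities of $a$.** Suppose that $F$ is meromorphic on $\Delta\times B'$, where $\Delta$ is a disc centred at $t_0$ or the whole plane. A *branch* of $a$ is a germ obtained by continuation along a path in $\Delta$ on which $a$ stays holomorphic and nonzero. Every branch satisfies $Y_1Y_2(aF+a')=0$.

Fix $t_1\in\Delta$. Choose $w_1\in B'$, a disc $V\ni t_1$ and an index $j$ such that $F$ is holomorphic on a product neighbourhood of $V\times\{w_1\}$ and $F_{w_j}(\cdot,w_1)\not\equiv0$. For a branch at a point of $V$, put

$$H=(\xi_1+\xi_2)F,\qquad C=-(a\partial_t+\xi_1+\xi_2)(aF+a').$$

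The equation $Y_1Y_2(aF+a')=0$ says that $C_t=\xi_1\xi_2F$. So $C$ extends holomorphically to the product neighbourhood, and its definition reads

$$aa''+Faa'+F_ta^2+Ha+C=0.\tag{5}$$

Differentiate (5) in $w_j$ and set $w=w_1$. This gives $a'=\alpha a+\beta+\gamma/a$, with $\alpha,\beta,\gamma$ meromorphic on $V$. Use this equation to eliminate $a'$ and $a''$ from (5) at $w=w_1$. We obtain a Laurent polynomial equation for $a$ with meromorphic coefficients.

The coefficient of $a^{-2}$ in that equation is $-\gamma^2$. If $\gamma\equiv0$, its constant term is $C(\cdot,w_1)$. If both vanish identically, then (5) divided by $a$ is a linear differential equation, and $a$ is holomorphic on $V$. Otherwise $a$ is algebraic over the meromorphic functions on $V$. In all cases, $a$ continues along every path in $V$ that avoids a discrete set, and it has convergent Puiseux expansions at all points of $V$.

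Let such an expansion at $t_*$ have leading exponent $\nu$. If $\nu<1$ and $\nu\ne0$, the term $aa''$ in (5) has order $2\nu-2$, lower than every other term. This is impossible.

Next let $\nu\in\{0,1\}$, and suppose that a non-integer exponent occurs, the least being $\mu$. Then $aa''$ contains the exponent $\nu+\mu-2$, with coefficient a nonzero multiple of $\mu(\mu-1)$. No other term of (5) contains this exponent, so this too is impossible. We conclude:

> $(*)$ At each point of $V$, each determination of $a$ is either holomorphic with at most a simple zero, or vanishes to a rational order $\nu>1$.

Moreover, finitely many branches at one point can be continued together to a dense set of points of $\Delta$. Indeed, the preceding argument shows that the closure of the set of points so reached is open in $\Delta$.

**Step 3: $F$ is meromorphic on $\mathbb C\times B'$.** Let $\Delta$ be the largest disc centred at $t_0$ such that $F$ is meromorphic on $\Delta\times B'$, and suppose that its radius is finite. Let $t_2\in\Delta$ carry a branch of $a$. Apply Step 1 with $\Omega_1$ the universal cover of the Riemann surface of all branches. This shows that $F$ extends meromorphically to a product of a small disc around $t_2$ with the full polydisc $B$.

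The equation $X_1X_2F=0$ gives

$$F(t_2+2\sigma,w)=F(t_2+\sigma,w-\sigma c_1)+F(t_2+\sigma,w-\sigma c_2)-F(t_2,w-\sigma c_1-\sigma c_2).\tag{6}$$

The last term is meromorphic by (4). Put $c=1+|c_1|+|c_2|$ and

$$S_\varrho=\{|t-t_2|<\varrho,\ |w-w_0|+c|t-t_2|<\delta\}.$$

Formula (6) extends $F$ meromorphically from $S_\varrho$ to $S_{2\varrho}$. By iteration, $F$ extends to $\{|t-t_2|<\delta/(2c)\}\times B'$.

This radius does not depend on $t_2$, and the points $t_2$ are dense in $\Delta$. The extensions agree on overlaps, because two overlapping discs of equal radius both contain the midpoint of their centres, which lies in $\Delta$. Hence $\Delta$ can be enlarged, a contradiction.

By symmetry, $G$ is meromorphic on the whole $y$-plane for $w$ near $w_0$. Restrict $F$ and $G$ to a common small polydisc $B_0\ni w_0$, chosen so that both are holomorphic over the base point. Step 2 now applies in the whole plane to both $a$ and $\tilde a$. Continuing $h$ along with any branch of $a$, we have

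$$\tilde a(h(t))=1/a(t),\qquad G(h(t),w)=a(t)F(t,w)+a'(t).\tag{7}$$

**Step 4: if $F$ or $G$ has a pole, then $a^2$ and $\tilde a^2$ are entire.** Say that $F$ has a pole. No component of its polar set is a union of $t$-lines, since none meets $\{t_0\}\times B_0$. By (4), some piece of the polar set is therefore a graph $t=\tau(w)$ with $\tau$ nonconstant.

Any finite set of branches of $a$ at one point can be continued together to a value of $\tau$. For each of them, $aF+a'$ has a pole along the graph. Thus $G$ has a pole too. The analogue of (4) for $Y_1Y_2$ gives $a\circ\tau=\xi_1\tau$ or $a\circ\tau=\xi_2\tau$. So there are at most two branches at any point.

If there are two, say $a_{(1)}$ and $a_{(2)}$, then $\xi_2\xi_1\tau=\xi_1\xi_2\tau$ gives $a_{(1)}'a_{(2)}=a_{(2)}'a_{(1)}$. Hence $a_{(2)}=\lambda a_{(1)}$ for a constant $\lambda\neq0,1$. A loop that turns $a_{(1)}$ into $\lambda a_{(1)}$ also produces the branch $\lambda^2a_{(1)}$, so $\lambda=-1$.

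Thus $a^2$ is single valued. By $(*)$ its singularities are removable, so it is entire. The symmetric argument applies to $\tilde a^2$.

**Step 5: a zero of order $\nu>1$ gives (II).** Suppose that a determination of $a$ has such a zero at $t_*$. Then

$$h(t)=c'(t-t_*)^{1-\nu}(1+o(1)),\qquad c'\ne0,$$

as $t\to t_*$ with $\arg(t-t_*)$ in any bounded interval. Apply Rouché's theorem in the variable $\log(t-t_*)$. It shows that every large $y$ equals $h(t)$ for such a $t$, with $t\to t_*$ as $y\to\infty$.

Choose $w_1\in B_0$ with $F$ holomorphic at $(t_*,w_1)$. By (7), $G(y,w_1)\to0$ as $y\to\infty$. If $G$ had no poles, Liouville's theorem would give $G(\cdot,w_1)=0$. Then $F(\cdot,w_1)=-a'/a$ would be unbounded at $t_*$, a contradiction.

So Step 4 applies. Since $a^2$ is entire, $2\nu$ is an integer and $\nu\ge3/2$. By (7), the entire function $\tilde a^2$ has modulus comparable to $|y|^{2\nu/(\nu-1)}$ at infinity. It is therefore a polynomial of degree $2\nu/(\nu-1)\in(2,6]$. This is (II). A zero of $\tilde a$ of order greater than $1$ is treated symmetrically.

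**Step 6: the remaining case is impossible.** In the remaining case, $(*)$ and the monodromy theorem show that $a$ and $\tilde a$ are entire with only simple zeros. If neither has a zero, then $h$ and $h^{-1}$ are entire. So $h$ is affine and $r=0$, contrary to our assumption.

By symmetry, we may therefore suppose that $a(t_*)=0$. Put $\lambda=a'(t_*)$. Near $t_*$, the function $\lambda h-\log(t-t_*)$ is holomorphic. By (7), $\tilde a$ has period $2\pi i/\lambda$, and $e^{\lambda y}\tilde a(y)$ has a finite nonzero limit as $\operatorname{Re}(\lambda y)\to-\infty$. This has two consequences.

First, the group of periods of $\tilde a$ is exactly $(2\pi i/\lambda)\mathbb Z$. The same reasoning applies at every zero of $a$, so $a'=\pm\lambda$ at all of them. Hence $E=e^{\lambda h}$ is meromorphic on $\mathbb C$.

Second, $\lambda e^{\lambda y}\tilde a(y)=\Phi(e^{\lambda y})$ for an entire function $\Phi$. Hence $E'=\Phi(E)$.

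By uniqueness for this differential equation, two points at which $E$ takes the same finite value differ by a period of $E$. Let $\Lambda$ be the discrete group of these periods. Then $E$ induces a holomorphic map from $\mathbb C/\Lambda$ to the Riemann sphere that is injective over finite values. Being open, this map is injective. In particular, $\mathbb C/\Lambda$ is not a torus.

It follows that $E$ is a Möbius function of $t$ or of some $e^{\omega t}$. Then $a=\lambda E/E'$ lies in the span of $1,t,t^2$ or of $1,e^{\omega t},e^{-\omega t}$. In both cases $r$ is constant, a contradiction. $\square$

### 3.4 Proof of Theorem 1

**Part (i), case (a).** Regular points exist, because $p$ is continuous and the zeros of the $h_j'$ are isolated. We apply Proposition 1 to the first channel at each regular point.

*Alternative (II) cannot occur.* By analyticity it would give $P(t)h'(t)^2=1$ or $h'(t)^2=P(h(t))$ on all of $\mathbb R$, with $\deg P\ge3$. Then $h'$ or $(h^{-1})'$ would be integrable at $+\infty$. This contradicts the fact that $h$ is a bijection of $\mathbb R$.

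*If (III) holds at every regular point, then $h$ is affine.* Choose $w$ such that $h_j'(z_j)>0$ for all $j\ge2$ and $0<\int p(t,w)\,dt<\infty$. Let $J$ be a maximal open interval of values $t$ for which $(t,w)$ is regular. On $J$ we have $p(t,w)=e^{Q(t)}$ for a polynomial $Q$ of degree at most $2$.

The identity $h'=\exp(Q-\tilde Q\circ h)$ extends to $\mathbb R$ by analyticity, so $h'$ has no zeros. By continuity, $p(\cdot,w)$ cannot vanish at a finite endpoint of $J$. Thus $J=\mathbb R$. A change of variables gives $\int e^{\tilde Q}=\int e^Q<\infty$. So $h$ is an increasing map carrying one Gaussian law to another, and it is affine.

*Otherwise (I) holds somewhere.* Then $a$ extends to an entire solution of $a'''=\kappa a'$, with $\kappa$ real and $ah'=1$ on $\mathbb R$. Thus $a>0$ on $\mathbb R$. If $\kappa\ge0$ and $a$ is not constant, then $a$ grows at least quadratically at one end of $\mathbb R$. This would make $h$ bounded at that end. Hence $a$ is constant or a shifted cosine.

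The same conclusion holds for every channel. After an affine change of each $z_j$, there is therefore an index set $\mathcal P$ such that $a_j$ is constant for $j\notin\mathcal P$, and

$$a_j=\alpha_j+\beta_j\cos z_j,\qquad \alpha_j>\beta_j>0\qquad(j\in\mathcal P).$$

All points of $O=\{p>0\}$ are now regular. Suppose that $\mathcal P\ne\emptyset$, and put

$$\eta=\sum_{j\in\mathcal P}\sin z_j\,\partial_j .$$

We will show that the flow of $\eta$ preserves the law of $z$, which is impossible.

*The field $\eta$ lies in every $\mathfrak g_{mn}$.* With $X,Y$ as in (F2),

$$[X,Y]=-\sum_{j\in\mathcal P}u_jv_j\beta_j\sin z_j\,\partial_j .$$

Consider fields of the form $\sum_{j\in\mathcal P}k_j\sin z_j\,\partial_j$. The map $\xi\mapsto[Y,[X,\xi]]$ multiplies $k_j$ by $-u_jv_j\alpha_j$. The map of Lemma 2 multiplies $k_j$ by $-(u_jv_j\beta_j)^2$. Since $\alpha_j,\beta_j>0$, these two multipliers determine the nonzero number $u_jv_j\beta_j$. By interpolation, some polynomial in the two maps sends $[X,Y]$ to $\eta$.

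*The function $K=\eta\log p+\operatorname{div}\eta$ on $O$ satisfies $\eta K=0$.* By Lemma 1, $K$ is analytic. Fix a point of $O$ and a channel in $\mathcal P$, relabelled as the first. Lemma 1 with $\Omega_1=\mathbb C$ shows that $K(\cdot,w)$ extends to an entire function $k(t)$.

In the coordinates $y_j$, the same function $K$ equals $\eta\log q+\operatorname{div}_y\eta$. The function $\tilde a$ is entire, because it also satisfies (I). Consequently the elements of $\mathfrak g_{mn}$, including $\eta$, have coefficients entire in $y$. A second application of Lemma 1 gives $k=\tilde k\circ h$ with $\tilde k$ entire.

For large $T$, the function $1/a$ is holomorphic and $2\pi$-periodic on the half-planes $\pm\operatorname{Im}t\ge T$, and it decays exponentially as $|\operatorname{Im}t|\to\infty$. Its primitive $h$, continued to either half-plane, is therefore periodic and bounded. So the entire function $k$ is periodic and bounded, and hence constant. Thus $\partial_jK=0$ for all $j\in\mathcal P$, and $\eta K=0$.

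*Conclusion.* Let $\gamma_\tau$ be the flow of $\eta$. Integrating the definition of $K$ along a trajectory in $O$ gives

$$p(\gamma_\tau z)\det D\gamma_\tau(z)=e^{\tau K(z)}p(z).\tag{8}$$

Since $p$ is continuous, (8) shows that no trajectory leaves $O$ in finite time. Integrating (8) over $O$ gives $\mathbb E\,e^{\tau K}=1$ for all real $\tau$. Taking $\tau=\pm1$ shows that $K=0$ almost surely. So the flow preserves the law of $z$.

For $j\in\mathcal P$, however, $\sin((\gamma_\tau z)_j)\to0$ as $\tau\to\infty$. Invariance then forces $\mathbb E\sin^2z_j=0$, which is impossible because $z_j$ has a density. Therefore $\mathcal P=\emptyset$, and all $h_j$ are affine.

**Part (i), case (b).** We show that each $h_j$ is analytic; case (a) then applies.

*Smoothness.* The function

$$\log q(y_1,\dots,y_D)=\log p\big(h_1^{-1}(y_1),\dots,h_D^{-1}(y_D)\big)+\sum_j\log(h_j^{-1})'(y_j)\tag{9}$$

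is a sum of continuous functions $\psi_n$ of single components of $\mathbf e$. By (F2), each $\psi_n$ is invariant along a direction with nonzero first coordinate. Translating $y_1$ in $\psi_n$ is thus the same as translating $(y_2,\dots,y_D)$.

Integrate (9) against a test function of $(y_2,\dots,y_D)$ with integral $1$. The left side becomes a smooth function of $y_1$, since derivatives can be moved onto the test function. We get

$$\log(h_1^{-1})'=S-T\circ h_1^{-1}$$

with $S,T\in C^\infty$. By induction on the order of differentiability, $h_1^{-1}$ is smooth. The same holds for the other channels. So (2) and (3) hold on $\mathbb R^D$ with smooth functions.

*Taylor series.* We use Seidenberg's embedding theorem [14], in the form proved in [15, Theorem 1]. Let $K_0\subset\mathbb C$ be a finitely generated field of constants. Every finitely generated differential field over $K_0$ with $D$ commuting derivations embeds over $K_0$, as a differential field, in the meromorphic functions on some domain of $\mathbb C^D$.

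Let $K_0$ be generated by the entries of $\mathbf A$ and $\mathbf W$. Apply the theorem to the differential field generated by the Taylor series of $a_j,\theta_j,\varphi_m,\psi_n$ at a given point. Their images satisfy (2). Near a generic point, translated to the origin, they form a complex valued local solution.

By Proposition 1 and the injectivity of the embedding, the Taylor series satisfy $\nabla_wF=0$ or one of the equations

$$r'=0,\qquad (a^2)^{(7)}=0,\qquad (a\partial_t)^7a^{-2}=0.\tag{10}$$

Let $Z_1,Z_2,Z_3$ be the closed sets of points $t$ at which the Taylor series of $a$ satisfies the respective equation in (10).

Suppose that these sets do not cover $\mathbb R$. Then $\nabla_wF=0$ on a slab $J\times\mathbb R^{D-1}$, with $J$ an open interval. Identity (6), for real $\sigma$ and applied to $\nabla_wF$, repeatedly doubles the width of the slab. So $\nabla_wF=0$ everywhere. By (3), alternative (III) holds globally, and the Gaussian argument above shows that $h$ is affine.

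*Analyticity.* Suppose now that $Z_1\cup Z_2\cup Z_3=\mathbb R$. Let $O_1$ be the open set on which the Taylor series of $a$ is not constant, and fix $t_1\in O_1$. Near $t_1$, only those $Z_k$ that contain $t_1$ occur. At the points of each such $Z_k$ near $t_1$, the Taylor series of $a$ solves an equation

$$a^{(7)}=\Phi_k(a,\dots,a^{(6)}),$$

where $\Phi_k$ is analytic near the jet of $a$ at $t_1$. For $k=2,3$ this holds because $a\ne0$. For $k=1$, the series satisfies $a'''=\kappa a'$, so $(a'(t_1),a''(t_1))\neq(0,0)$, and we may take

$$\Phi_1=a^{(5)}\,\frac{a'a'''+a''a''''}{(a')^2+(a'')^2}.$$

The Taylor series at $t_1$ therefore converges to a function $\sigma$ that solves all the equations occurring there. Near $t_1$ we obtain

$$|(a-\sigma)^{(7)}|\le\text{const}\cdot\sum_{i\le6}|(a-\sigma)^{(i)}|.$$

Gronwall's inequality gives $a=\sigma$ near $t_1$. So $a$ is analytic on $O_1$.

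On a connected component of $O_1$, the function $a$ consequently solves a single equation: either $a'''=\kappa a'$ or one of the last two in (10). Nonzero constants solve these equations too. At a finite endpoint of the component, $a$ would have the jet of a nonzero constant, and uniqueness would make it constant on the component. This is impossible, so $O_1$ is empty or equal to $\mathbb R$. In both cases $a$, and hence $h$, is analytic.

**Part (ii).** By (i), $\mathbf e=\mathbf W\mathbf L\mathbf A\mathbf s+\mathbf W\mathbf c$. Thus the $\mathbf s_m$ and the $\mathbf e_n$ give two linear decompositions of one vector into independent irreducible components. An irreducible Gaussian vector is one-dimensional, so the Gaussian part has dimension at most one. The theorem of [10] quoted above gives (ii). $\square$

## 4 Consequence for Estimation

The mutual information $I(\mathbf e_1,\dots,\mathbf e_N)$ vanishes exactly when the outputs are independent. Consider the systems $(\mathbf W,\mathbf g)$ for which (M) and either (a) or (b) hold. By Theorem 1, every zero of this contrast in that class removes the sensor nonlinearities exactly, and what remains is a linear ISA problem. This does not rely on $\mathbf A\mathbf s$ being approximately Gaussian, as the algorithm of [1] does. It is a statement about distributions, and we make no finite-sample claim.

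## 5 Illustrations

**Sources now covered.** Both cases of Theorem 1 cover multivariate Student components and finite mixtures of nonsingular Gaussians. They also cover components with arbitrary laws to which independent nonsingular Gaussian noise has been added. None of these has a locally constant density. Case (a) further covers densities proportional to $e^{-\|\mathbf s_m\|}$ and all continuous densities with compact support.

**Condition (M) cannot be dropped for even one row.** Let $\mathbf s$ consist of three independent standard Gaussian scalars, and let $\mathbf A$ be orthogonal with no zero entries. Take $h_1(t)=t+t^3$, let $h_2,h_3$ be the identity, and put

$$\mathbf e=\big(h_1(z_1),\ z_2+z_3,\ z_2-z_3\big).$$

The outputs are independent, and both (a) and (b) hold. Only the first row of $\mathbf W^{-1}$ violates (M), yet $h_1$ is not affine. Exchanging $\mathbf s$ and $\mathbf e$ gives an example in which only one row of $\mathbf A$ violates (M).

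**The global arguments are needed.** Let $D=2$, and let the components be the sum and the difference of the two coordinates, on both sides.

- The local density $(z_2-z_1)^{-3/2}$ on $0<z_1<z_2$ is carried by $y_j=z_j^{-1/2}$ to $4(y_1+y_2)^{-3/2}(y_1-y_2)^{-3/2}$. This realizes alternative (II).
- The local density $\sin^{-2}(z_1-z_2)$ is preserved by the analytic bijections of $\mathbb R$ defined by $\tan y_j=2\tan z_j$ and $y_j(0)=0$. This realizes the periodic case of (I).

## 6 Conclusions

In the square PNL-ISA model under condition (M), independence of the outputs forces the residual nonlinearities to be affine. We proved this for continuous densities with analytic bijections of the line, and for smooth positive densities with $C^1$ diffeomorphisms of the line. With finite covariance, irreducible components and at most one Gaussian component, only the linear ISA ambiguities and translations remain. The theorem does not cover discontinuous densities, or non-analytic nonlinearities combined with densities that vanish or are not smooth.
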